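# A Short Proof of the Logarithmic Gap between Contingent and Preannounced Pricing of Indivisible Storable Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells an indivisible storable good over $T$ periods to $N$ strategic consumers, each of whom consumes at most one unit per period. Berbeglia, Rayaprolu and Vetta showed that some games have a contingent pricing equilibrium earning $\Omega(\log N)$ times the best preannounced revenue, and that the ratio is always $O(\log N+\log T)$. We give a short proof, with no induction over subgames, based on a different game. The game has $T=N$ and a positive storage cost, and its equilibrium uses a single history-dependent threat. The ratio is exactly the harmonic number $H_N$, the largest possible with $N$ positive valuations. A separate argument gives a logarithmic gap with free storage and Markov strategies. It also shows that the $\log T$ term in the upper bound is needed even for one consumer.

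## 1 Introduction

A retailer whose customers can stockpile may publish all of its prices in advance, or it may choose each price after seeing what has been bought. These policies are called *preannounced* and *contingent* pricing. How much more can the second earn than the first?

The classical results favour commitment. Coase (1972) argued that a durable good monopolist is undermined by its own future price cuts. For divisible storable goods, Dudine et al. (2006) showed, under regularity assumptions on demand, that a lack of commitment lowers profits. Finitely many consumers change the picture. Bagnoli et al. (1989) found that, with an infinite horizon and patient players, a durable good monopolist can collect the whole surplus. It does so with the *Pacman* strategy, which always charges the highest remaining valuation. With a finite horizon, Berbeglia et al. (2014) proved that equilibria with the skimming property earn at most twice the static monopoly profit.

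Berbeglia, Rayaprolu and Vetta (2019), henceforth BRV, studied indivisible storable goods. Their main result is that, with many buyers, contingent pricing can win by a factor $\Omega(\log N)=\Omega(\log T)$ (their Theorem 4.2), and never by more than $O(\log N+\log T)$ (their Lemma 4.3). Ghomi et al. (2018) later studied preannounced pricing in this model for goods with a limited shelf-life.

The only earlier proof of the lower bound that we know is that of BRV. It arranges consumers in blocks with doubling valuations and staggered consumption dates. An exchange argument reduces preannounced pricing to a constant price. Pacman is then shown to be optimal in every subgame by induction on the number of blocks, using estimates of selling times and of lost sales.

### 1.1 Contributions

Our proof, in Section 3, needs none of these steps. Consumer $i$ values the good at $1/i$ in the last period and at zero before. Each of the final prices $1,1/2,\dots,1/N$ then earns the same revenue, so the retailer can credibly promise the lowest and credibly threaten the highest. In the earlier periods it collects from each consumer, in turn, exactly what the promise is worth to her. This gives the ratio $H_N=\sum_{i=1}^N 1/i$ with $T=N$.

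The ingredients have precedents.

- Harmonic valuations, and overpaying early to secure a low price later, appear in BRV's *single-buyer* example (their Theorem 4.1). They note that this example fails for separate buyers, who do not cooperate, and therefore turn to blocks.
- Enforcing cooperation through a choice between final-period equilibria is the method of Friedman (1985) and Benoît and Krishna (1985) for finitely repeated games.
- The upper bound is the standard single-price argument (see Guruswami et al., 2005), which BRV also use. We include it for completeness.

Our contribution is to combine the first two ideas, using a storage cost that makes play off the equilibrium path trivial.

Section 3 proves the full theorem on its own. Section 4 is a supplement showing that the gap does not depend on costly storage or on strategies with memory. There we keep the valuations and strategies of BRV but space out the consumption dates, so that a pigeonhole argument replaces their induction.

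## 2 The Model

We use the multi-buyer model of BRV. A game $\mathcal G$ has $N$ consumers, $T$ periods, a storage cost $c\ge 0$ and commonly known valuations $u_{i,t}\ge 0$.

In period $t$ the price is $p_t\ge0$. Consumer $i$ buys an integer number $q_{i,t}\ge 0$ of units and consumes $x_{i,t}\in\{0,1\}$ units. She carries forward the stock $S_{i,t}=S_{i,t-1}+q_{i,t}-x_{i,t}\ge 0$, where $S_{i,0}=0$. Her utility is
$$\sum_{t=1}^T\big(u_{i,t}\,x_{i,t}-p_t\,q_{i,t}-c\,S_{i,t}\big).$$
The retailer maximizes its revenue $\sum_{i,t}p_t\,q_{i,t}$.

Under *preannounced pricing*, all prices are fixed at the outset and each consumer responds optimally. Let $\Pi^{PA}(\mathcal G)$ be the supremum of the resulting revenues.

Under *contingent pricing*, in each period the retailer posts a price and the consumers then act simultaneously. All past actions are observed. Let $\Pi^{CP}(\mathcal G)$ be the supremum of the revenues of pure subgame perfect Nash equilibria (SPNE). Thus, as in BRV, a lower bound is proved by exhibiting one equilibrium.

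We use the one-stage deviation principle (Fudenberg and Tirole, 1991, Theorem 4.1). It states that, in a finite-horizon game with observed actions, a strategy profile is an SPNE if and only if no player gains by deviating at one history and conforming afterwards.

### 2.1 An Example

Take three periods and $c=6$. Three consumers value the good at $6$, $3$ and $2$ in the last period, and at zero before. Each of the final prices $6$, $3$, $2$ earns $6$, and no preannounced schedule earns more. Now consider the following play.

| Period | Price | Who buys and consumes | Revenue |
|---|---|---|---|
| 1 | 4 | consumer 1 | 4 |
| 2 | 1 | consumer 2 | 1 |
| 3 | 2 | everyone | 6 |

After any early deviation, sales stop until period 3. If nobody has stored a unit, the final price is then $6$ instead of $2$. This threat costs the retailer nothing, and storage is too expensive to offer an escape. The retailer earns $11$, the entire surplus.

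## 3 Contingent Pricing Profits versus Preannounced Pricing Profits

**Theorem 3.1.** *For every $N\ge2$ there is a game $\mathcal G_N$ with $N$ consumers, $T=N$ periods and storage cost $c=1$ such that*
$$\frac{\Pi^{CP}(\mathcal G_N)}{\Pi^{PA}(\mathcal G_N)}\ \ge\ H_N\ >\ \ln N\ =\ \ln T .$$

*Proof.* Let $u_{i,T}=1/i$, and let $u_{i,t}=0$ for $t<T$.

Consider preannounced pricing first. Carrying a unit into period $T$ costs at least its value, so nobody buys earlier at a positive price. In period $T$, a price $p>0$ sells at most $1/p$ units, and the price $1$ earns $1$. Hence $\Pi^{PA}(\mathcal G_N)=1$.

For contingent pricing, define the following *script*. In each period $t<T$ the price is $1/t-1/N$, consumer $t$ buys one unit and consumes it at once, and the other consumers do nothing. Call a history *loyal* if all its moves before period $T$ follow the script. The strategies are these.

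- **Before period $T$.** At a loyal history, everyone follows the script. At any other history the retailer posts $1$, and each consumer, whatever the price, buys nothing and consumes a unit if she has one.
- **In period $T$.** A consumer buys one unit if she has no stock and the price is at most her value, and otherwise buys nothing. She consumes if she can. Against this behaviour, some price in $\{1,1/2,\dots,1/N\}$ maximizes revenue. The retailer posts the lowest such price if the history is loyal, and the highest otherwise.

If nobody enters period $T$ with stock, every price $1/k$ earns exactly $1$. The final price is then $1/N$ after a loyal history and $1$ otherwise. So, when everyone conforms, consumer $i$ pays $(1/i-1/N)+1/N=1/i$ in total, and the revenue is $H_N$.

It remains to rule out one-stage deviations. Play in period $T$ is optimal by construction, so let $t<T$ and count payoffs from period $t$ onwards.

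*Loyal histories.* Nobody has stock. The retailer earns at least $1$ by conforming and exactly $1$ by deviating. A consumer $i$ who conforms gets at least $0$, since she receives the value $1/i$ and has at most $1/i$ left to pay. If she deviates, then either she carries stock into period $T$, at a cost of at least $1$, or nobody does and the final price is $1$. In both cases she gets at most $0$.

*Other histories.* The current price affects nobody's actions and sells nothing, so the retailer is indifferent. A consumer who deviates can only increase her payments before period $T$ and her stock levels. Play in period $T$ changes only if she enters it with a larger stock, which costs her at least $1$ more in storage. She cannot recover more than this, because her value consumed minus her payment in period $T$ always lies in $[0,1]$.

The strategies therefore form an SPNE with revenue $H_N$. ∎

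The next lemma gives the matching upper bound.

**Lemma 3.2.** *If a game $\mathcal G$ has $D\ge1$ positive valuations $u_{i,t}$, then $\Pi^{CP}(\mathcal G)\le H_D\cdot\Pi^{PA}(\mathcal G)$. Since $D\le NT$, the ratio is at most $1+\ln N+\ln T$.*

*Proof.* List the positive valuations as $w_1\ge\dots\ge w_D$. Any constant price below $w_k$ sells at least $k$ units, so $w_k\le \Pi^{PA}(\mathcal G)/k$. In equilibrium each consumer has nonnegative utility, because she could refuse ever to buy. The revenue is therefore at most $\sum_k w_k\le H_D\cdot\Pi^{PA}(\mathcal G)$. ∎

This completes the proof of the theorem of BRV. The game $\mathcal G_N$ has $D=N$, so its ratio is exactly $H_N$.

**Remark 3.3.** The equilibrium check uses only two facts about the script: it creates no stock, and consumer $i$ pays at most $1/i-1/N$ before period $T$. For $N=2^n$ we may therefore take $T=n+1$, and let consumers $1,\dots,2^{t-1}$ each buy and consume a unit at price $2^{-t}$ in period $t\le n$. Consumer $i$ then pays $2^{-\lceil\log_2 i\rceil}-1/N$ before period $T$, and the total revenue is $n/2+1$. So the $\log N$ term in Lemma 3.2 cannot be dropped.

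## 4 Zero Storage Costs

The equilibrium above relies on costly storage and on memory of past play. We now give a logarithmic gap without either. Call a strategy *Markov* if it depends only on the period, the current stocks and the current price.

**Theorem 4.1.** *Let $n\ge2$, $D=2^n-1$ and $1\le N\le D$. There is a game $\mathcal G$ with $c=0$, $N$ consumers and $T=nD$ periods such that $\Pi^{PA}(\mathcal G)<2$ and some SPNE in Markov strategies earns $n$.*

*Proof.* Create $D$ *demands* with values $v_1\le\dots\le v_D$, where the value $2^{-k}$ occurs $2^k$ times for $0\le k<n$. Their total value is $n$. Demand $j$ is *due* in period $nj$. Share the demands among the consumers in any way that gives each at least one. Set $u_{i,nj}=v_j$ if consumer $i$ owns demand $j$, and let all other valuations be zero.

Consider preannounced prices. If no demand is met, the revenue is zero. Otherwise let $j$ be the first demand met. Some price up to period $nj$ is at most $v_j$, or its owner would leave it unmet. Every demand that is met could be supplied at that price, so no consumer spends more than $v_j$ per demand met. Only $2/v_j-1$ demands have value at least $v_j$. Hence $\Pi^{PA}(\mathcal G)\le 2-v_1<2$.

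Now consider contingent pricing. A demand expires at the end of the period in which it is due. A consumer holding $s$ units *covers* her last $s$ unexpired demands, or all of them if she has fewer than $s$. Her other unexpired demands are *open*. Following Bagnoli et al. (1989) and BRV, we use these strategies.

- The retailer plays Pacman: it posts the highest value of an open demand, or $1$ if there is none.
- Each consumer buys one unit for each of her open demands whose value is at least the price. Since values are nondecreasing in time, this covers exactly those demands. She then consumes if and only if she has a covered demand due in the current period.

*The consumers play optimally.* Define a consumer's *account* as her utility so far plus the value of her covered demands. At the end of the game it equals her utility.

Her consumption decision, together with the expiry of any demand due that period, never raises the account. Indeed, meeting a covered demand merely turns its value into utility, while meeting an open demand uncovers a later one that is worth at least as much. The prescribed decision leaves the account unchanged.

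Each unit she buys changes the account by her highest open value (zero if there is none) minus the price. The prescribed purchase maximizes the total change at the current price. At all later prices, which are set by Pacman, the change is at most zero, and it is zero if she conforms. So no deviation helps her.

*The retailer plays optimally.* Suppose that in period $t$ the open demands have total value $W$ and take $m$ distinct values, where $1\le m\le n$. Each future sale covers one of them at a price no greater than its value, so no strategy earns more than $W$.

Pacman works down through these values in periods $t,\dots,t+m-1$. At most one due date falls in these periods. Pacman therefore collects the full value of every open demand, except possibly the earliest one, $j$, which has the lowest value. If it does not miss $j$, it is optimal.

If it misses $j$, it earns $W-v_j$, and $nj<t+m-1$. To earn more, the retailer must sell to $j$, and so must post a price of at most $v_j$ by period $nj$. That price clears all open demands. Thus $m$ distinct values are served in fewer than $m$ periods, and two demands with values $v>v'$ pay the same price. This forgoes at least $v-v'\ge v'\ge v_j$, so the revenue is again at most $W-v_j$.

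The strategies thus form an SPNE. Starting from period 1, Pacman finishes in period $n$, before any demand expires, and earns $n$. ∎

Taking $N=D$ gives a second proof of the lower bound, since $n>\log_2N$ and $n>\frac12\log_2T$.

Taking $N=1$ shows that the $\log T$ term in Lemma 3.2 cannot be dropped. The opening of Section 4 of BRV describes the upper bound as $O(\log N)$ for every game. That description needs a restriction on the horizon, such as $T\le N^{O(1)}$. Their Lemma 4.3, which includes the $\log T$ term, is correct as stated.

## 5 Conclusions and future research

The logarithmic advantage of contingent pricing follows from a single tie in the last period. A retailer who is indifferent between a high and a low final price can charge consumers in advance for choosing the low one. With a positive storage cost, this attains the exact worst-case ratio $H_D$ among games with $D$ positive valuations.

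We leave two questions unanswered. Can the ratio $H_D$ be approached with free storage or with Markov strategies? And what is the largest ratio when $T$ is much smaller than $\log N$?
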